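\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}{\mathbf{1}}

\begin{document}

\title{\Large\bfseries An Oracle Inequality for Local Degree Estimation via the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an inhomogeneous network, the connection probability of a vertex can be estimated by a weighted average of the degrees observed around it.
Serra and Mandjes gave an oracle inequality for this estimator under the random connection model.
This paper gives a half-page proof of their inequality, based on one second moment computation and the Cauchy--Schwarz inequality.
The proof also strengthens the result: the moment condition is not needed, the logarithmic term disappears, and the universal constant can be taken to be $4$ for every network size.
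\end{abstract}

{\bf Keywords:}
Cauchy--Schwarz inequality,
local connection probability,
local weighted averaging,
oracle inequality,
random connection model.

\section{Introduction}\label{sec:introduction}

A network is usually observed only once, so that each vertex supplies a single draw from its own degree distribution.
To learn more about this distribution one has to pool information from similar vertices.
Pooling of this kind has been studied for the estimation of edge probabilities~\cite{ZLZ} and for regression on the vertices of a latent position graph~\cite{GKBD}.
A recurring difficulty is that the set of vertices being pooled is itself determined by the random graph.

Serra and Mandjes~\cite{SM} consider the connection probability of one distinguished vertex, the \emph{origin}, in a random connection model; cf.~\cite{MR} for background on such models.
Their estimator averages the degrees in each annulus around the origin, and then combines the annuli using a sequence of weights.
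Their main theorem~\cite[Theorem~1]{SM} is an oracle inequality for its mean squared error.\footnote{All statements about~\cite{SM} refer to the arXiv version.}

The only earlier proof known to us is the one in~\cite[Appendix~A.2]{SM}.
It treats the estimator as a stochastic approximation algorithm~\cite{RM}, along the lines of Belitser and Serra~\cite{BS}.
Summation by parts reduces the problem to three maxima of partial sums.
The first comes from the edges, and is handled with a filtration that explores the graph and Burkholder's inequality.
The second comes from the latent features, and is handled with a third moment condition, a central limit theorem for stationary sequences, a Gaussian tail estimate, and a union bound.
The third is an approximation term.

In this paper we replace that analysis by a single observation.
The deviation of each normalised degree from the corresponding connection probability has second moment at most $1/n$.
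Hence the sum of the squared deviations over \emph{all} $n$ vertices other than the origin has expectation at most $1$.
Since the annuli are disjoint, the Cauchy--Schwarz inequality bounds the noise in the estimator in terms of this sum, however the annuli depend on the graph.
No filtration, maximal inequality, limit theorem or tail bound is involved, and the two sources of noise need not be separated.

Using the Cauchy--Schwarz inequality to dispose of a data-dependent assignment of coefficients is a classical device in the theory of order statistics; cf.~\cite{HD}, and in particular Arnold and Groeneveld~\cite{AG} for dependent samples.
Our contribution is to notice that this device already gives the full oracle inequality.
The model, the estimator, the form of the bound, and the treatment of the initial error and of the approximation term are those of~\cite{SM}.
The proof does not rely on any result from these references.

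Sections~\ref{sec:model} and~\ref{sec:estimator} recall the model and the estimator.
Section~\ref{sec:oracle} states the inequality and compares it with that of~\cite{SM}.
Section~\ref{sec:conclusions} concludes, and Section~\ref{sec:future} mentions a remaining question.
The proofs are collected in Appendix~\ref{apx:proofs}.

\section{A Random Connection Model}\label{sec:model}

Fix $n\ge1$, a point $x\in\mathbb{R}^d$, a distribution $F$ on $\mathbb{R}^d$, and a measurable \emph{connection function} $\rho:[0,\infty)\to[0,1]$; these may depend on $n$.
The origin is vertex $0$ and has feature $X_0=x$.
The features $X_1,\dots,X_n$ of the other vertices are i.i.d.\ with distribution $F$.
Let the $\epsilon_{i,j}$ be i.i.d.\ uniform on $[0,1)$ and independent of the features.
For distinct $i,j\in\{0,\dots,n\}$ put
\[
P_{i,j}:=\rho(\|X_i-X_j\|),\qquad A_{i,j}:=\indic\{P_{i,j}>\epsilon_{i,j}\},
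\]
and draw an edge from $i$ to $j$ when $A_{i,j}=1$.
The out-degree of vertex $i$ and the \emph{local connection probability} at $y\in\mathbb{R}^d$ are
\[
B_i:=\sum_{j\ne i}A_{i,j},\qquad p(y):=\int\rho(\|z-y\|)\,F({\rm d}z).
\]
As $B_0\sim{\rm Bin}(n,p(x))$, the degree distribution of the origin is determined by $p(x)$, which is the quantity to be estimated.

\section{A Locally Weighted Estimator}\label{sec:estimator}

Let $V_\ell$ be the set of vertices within geodesic distance $\ell$ of the origin.
The \emph{annuli} are $S_0:=\{0\}$ and $S_\ell:=V_\ell\setminus V_{\ell-1}$, $\ell\ge1$.
Take deterministic weights $w_0=1$ and $w_1,w_2,\ldots\ge0$, and write $W_k:=w_0+\dots+w_k$.
(Random weights are also excluded from the theorem of~\cite{SM}; see the comment after equation~(19) there.)
The estimator is
\begin{equation}\label{def:estimator}
\hat p_k:=\frac1{W_k}\sum_{\ell=0}^k w_\ell\,Y_\ell,
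\qquad
Y_\ell:=\frac1{|S_\ell|}\sum_{i\in S_\ell}\frac{B_i}{n}.
\end{equation}
Its error and its step sizes are denoted by
\begin{equation}\label{def:gamma}
\delta_k:=\hat p_k-p(x),\qquad \gamma_\ell:=\frac{w_{\ell+1}}{W_{\ell+1}}.
\end{equation}

Formula~\eqref{def:estimator} makes sense on the event $\{S_k\ne\emptyset\}$, on which all earlier annuli are non-empty as well.
What happens outside this event is left implicit in~\cite{SM}.
We cover each of the following conventions, none of which alters the estimator where~\eqref{def:estimator} defines it.
\begin{itemize}
\item[(a)] An empty annulus contributes no error: $Y_\ell:=p(x)$ if $S_\ell=\emptyset$.
This corresponds to reading the noise and bias terms of an empty annulus as zero in the error recursion of~\cite[Appendix~A.2]{SM}.
\item[(b)] An empty annulus is replaced by the origin: $Y_\ell:=B_0/n$ if $S_\ell=\emptyset$.
The estimator can then be computed from the data for every $k$.
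\item[(c)] The error is only counted where the estimator is defined: $\delta_k:=0$ if $S_k=\emptyset$.
\end{itemize}

\begin{remark}\label{rem:zero}
One cannot simply put $Y_\ell:=0$ for an empty annulus, since the inequality of~\cite{SM} would then be false; see Appendix~\ref{apx:remarks}.
\hfill$\Diamond$
\end{remark}

\section{An Oracle Inequality Without Moment Conditions}\label{sec:oracle}

Let $0\le k_0\le k$.
Under (a) or (b), splitting the sum that defines $\hat p_{k+1}$ after the term with index $k_0$ gives
\begin{equation}\label{eq:split}
\delta_{k+1}=\frac{W_{k_0}}{W_{k+1}}\,\delta_{k_0}
+\sum_{\ell=k_0}^k\frac{w_{\ell+1}}{W_{k+1}}\,\big\{Y_{\ell+1}-p(x)\big\}.
\end{equation}
This is the closed form of the recursion that is iterated in~\cite{SM}, and it leads to the following bound.

\begin{theorem}[Oracle bound]\label{theo:oracle}
Consider the model of Section~\ref{sec:model} and the estimator~\eqref{def:estimator}, under any of the conventions {\rm(a)--(c)}.
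For all $n\ge1$ and $0\le k_0\le k$,
\begin{equation}\label{eq:oracle}
\begin{aligned}
\E|\delta_{k+1}|^2\le 4\,\bigg\{&
\E|\delta_{k_0}|^2\cdot\exp\Big(-2\sum_{\ell=k_0}^k\gamma_\ell\Big)
+\sum_{\ell=k_0}^k\gamma_\ell^2\\
&+\Big(\sum_{\ell=k_0}^k\gamma_\ell\Big)^2\cdot
\Big[\frac1n+\E\max_{i\in V_{k+1}}|p(X_i)-p(x)|^2\Big]\bigg\}.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:oracle}, where the Cauchy--Schwarz inequality is applied to~\eqref{eq:split}.
\end{proof}

For comparison, \cite[Theorem~1]{SM} assumes that, for independent $X,X'\sim F$,
\begin{equation}\label{eq:moment}
\Big[\E\big\{\rho(\|X-X'\|)-p(X)\big\}^3\Big]^2
=O\Big(n\,\Big[\E\big\{\rho(\|X-X'\|)-p(X)\big\}^2\Big]^3\Big).
\end{equation}
It then asserts~\eqref{eq:oracle} for $0\le k_0\le k\le n$, with an unspecified universal constant in place of $4$, and with
\[
\frac{3+4\sigma^2\log n}{n},\qquad \sigma^2:={\rm Var}\,P_{i,j},
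\]
in place of $1/n$.
This quantity exceeds $1/n$, so Theorem~\ref{theo:oracle} implies that result, and shows that~\eqref{eq:moment} can be dropped.

\begin{remark}\label{rem:sparse}
For sparse networks the same proof gives more.
With $\bar p:=\E\,p(X_1)$, the term $\sum\gamma_\ell^2$ in~\eqref{eq:oracle} may be multiplied by $\bar p+p(x)/n$, and the term $1/n$ by $p(x)$.
\hfill$\Diamond$
\end{remark}

\begin{remark}\label{rem:random}
The pathwise bound~\eqref{eq:pathwise} behind the theorem also holds for random weights.
An example is the estimator that stops at the first empty annulus, which has weights $w_\ell\indic\{S_\ell\ne\emptyset\}$.
It satisfies~\eqref{eq:oracle} with the first term in braces replaced by
\[
\E\Big[|\delta_{k_0}|^2\exp\Big(-2\sum_{\ell=k_0}^k\gamma_\ell\,\indic\{S_{\ell+1}\ne\emptyset\}\Big)\Big].
\]
Both this remark and the previous one are verified in Appendix~\ref{apx:remarks}.
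\hfill$\Diamond$
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The oracle inequality of Serra and Mandjes follows from two facts: the noise in a normalised degree has second moment at most $1/n$, and no vertex lies in two annuli.
Independence between edges leaving different vertices is never used, and neither is the geometry of $\mathbb{R}^d$.
The proof therefore applies verbatim to undirected graphs (where $\epsilon_{i,j}=\epsilon_{j,i}$), and to features in any separable metric space.

\section{Future Work}\label{sec:future}

Neither~\eqref{eq:oracle} nor the bound in~\cite{SM} reflects the variance reduction that one expects from averaging within a large annulus.
A bound that captures this effect at the correct order would be a better guide for choosing the weights.
It would presumably require more information about the joint law of the annuli and the degrees than is used here.

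\appendix
\section{Proofs}\label{apx:proofs}

\subsection{Derivation of the oracle inequality}\label{apx:oracle}

For $i=0,\dots,n$, the noise at vertex $i$ is
\[
\xi_i:=\frac{B_i}n-p(X_i)=\frac1n\sum_{j\ne i}\big\{A_{i,j}-p(X_i)\big\}.
\]
The $n$ summands lie in $[-1,1]$ and are orthogonal.
Indeed, of two distinct indices $j,j'\ne i$ at least one, say $j$, is non-zero.
Then $X_j\sim F$ and $(X_j,\epsilon_{i,j})$ is independent of $(X_i,A_{i,j'})$, so that $\E[A_{i,j}-p(X_i)\mid X_i,A_{i,j'}]=0$.
Hence
\begin{equation}\label{eq:second_moment}
\E\,\xi_i^2\le\frac1n,\qquad i=0,\dots,n.
\end{equation}

Now fix a realisation of the model, and write
\[
\Gamma:=\sum_{\ell=k_0}^k\gamma_\ell,\qquad
M:=\max_{i\in V_{k+1}}|p(X_i)-p(x)|.
\]
Under (a) or (b) we have, for $\ell\le k+1$,
\begin{equation}\label{eq:annulus}
|Y_\ell-p(x)|\le\Big(\sum_{i\in S_\ell}\xi_i^2\Big)^{1/2}+|\xi_0|+M.
\end{equation}
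For if $S_\ell\neq\emptyset$, then $Y_\ell-p(x)$ is the average of $\xi_i+\{p(X_i)-p(x)\}$ over $i\in S_\ell$, and otherwise it equals $0$ or $\xi_0$.
By~\eqref{def:gamma}, the coefficients in~\eqref{eq:split} satisfy
\[
\frac{W_{k_0}}{W_{k+1}}=\prod_{\ell=k_0}^k(1-\gamma_\ell)\le e^{-\Gamma},
\qquad
\frac{w_{\ell+1}}{W_{k+1}}\le\gamma_\ell.
\]
Insert these bounds and~\eqref{eq:annulus} into~\eqref{eq:split}, and apply the Cauchy--Schwarz inequality to the sum over $\ell$.
Since $S_{k_0+1},\dots,S_{k+1}$ are disjoint subsets of $\{1,\dots,n\}$, this gives
\begin{equation}\label{eq:pathwise}
|\delta_{k+1}|\le e^{-\Gamma}|\delta_{k_0}|
+\Big(\sum_{\ell=k_0}^k\gamma_\ell^2\Big)^{1/2}\Big(\sum_{i=1}^n\xi_i^2\Big)^{1/2}
+\Gamma|\xi_0|+\Gamma M.
\end{equation}
This also holds under (c): either $S_{k+1}\ne\emptyset$ and the conventions agree, or the left hand side is zero.

Square~\eqref{eq:pathwise}, using $(a+b+c+d)^2\le4(a^2+b^2+c^2+d^2)$, and take expectations.
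By~\eqref{eq:second_moment} we have $\E\sum_{i=1}^n\xi_i^2\le1$ and $\E\,\xi_0^2\le1/n$, and~\eqref{eq:oracle} follows.
\qed

\subsection{Verification of the remarks}\label{apx:remarks}

Nothing in this subsection is needed for Theorem~\ref{theo:oracle}.

For Remark~\ref{rem:zero}, take $\rho\equiv1$ and $w_\ell\equiv1$.
Then $p\equiv1$, $\sigma^2=0$, $\gamma_\ell=1/(\ell+2)$, and~\eqref{eq:moment} holds trivially.
The graph is complete, so $Y_0=Y_1=1$ and all later annuli are empty.
Assigning them the value $0$ gives $\hat p_n=2/(n+1)$, whence $|\delta_n|^2\to1$.
But for $k_0=\lfloor\sqrt n\rfloor$ and $k=n-1$ we have $\Gamma=\frac12\log n+O(1)$, and the bound of~\cite{SM} is of order
$n^{-1}+n^{-1/2}+n^{-1}\log^2n\to0$.

For Remark~\ref{rem:sparse}, let $i\ge1$.
If $j\notin\{0,i\}$, then
\[
\E\{A_{i,j}-p(X_i)\}^2=\E\big[p(X_i)\{1-p(X_i)\}\big]\le\bar p,
\]
while $\E\{A_{i,0}-p(X_i)\}^2\le\E A_{i,0}+\E\,p(X_i)=p(x)+\bar p$.
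By orthogonality, $\E\sum_{i=1}^n\xi_i^2\le\bar p+p(x)/n$.
Moreover, $\E\,\xi_0^2\le p(x)/n$ since $B_0$ is binomial.
It remains to use these two bounds in the last step of Appendix~\ref{apx:oracle}.

For Remark~\ref{rem:random}, note that~\eqref{eq:pathwise} was derived for a fixed realisation, so the weights may depend on that realisation.
If $S_{\ell+1}$ is non-empty, then so are all earlier annuli.
The stopped estimator thus has step sizes $\gamma_\ell\indic\{S_{\ell+1}\ne\emptyset\}$.
Bound these by $\gamma_\ell$ in the last three terms of~\eqref{eq:pathwise}, and conclude as before.

\end{document}
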